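\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title{Tensor Decompositions in Time Subexponential in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of finding a $(1+\eps)$-approximate tensor decomposition without increasing the target rank. The known fixed-parameter tractable algorithms take time exponential in $1/\eps$. Mahankali, Woodruff and Zhang showed that this is necessary, already for rank one, under a conjecture about the $2\to4$ norm. We show that it is not necessary. For every fixed rank and number of modes, we obtain running time
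\[
O(\nnz(A))+n\cdot\poly(1/\eps)+2^{O(\eps^{-2/3}\log^2(1/\eps))}
\]
for the Tucker and Tensor Train decompositions. The same bound holds for the CP decomposition and for every tensor network, given a solver for instances of constant size. We also prove that the exponent $2/3$ is optimal unless the spectral norm of an $m\times m\times m$ tensor has an approximation scheme running in time $2^{o(m)}$. Such a scheme would solve tensor PCA within a constant factor of its statistical threshold in subexponential time. Finally, our method approximates the tensor spectral norm and the best separable state value to within $\delta$ times the Frobenius norm in time $2^{\widetilde O(1/\delta)}$ plus a polynomial, improving on $2^{\widetilde O(1/\delta^2)}$. The main technique is to replace the high-dimensional part of an optimal solution by a sample from a Gaussian distribution, which we find by branching over matrix multiplicative weights updates.
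\end{abstract}

\section{Introduction}

A best low rank approximation of a matrix can be computed in polynomial time. For tensors with three or more modes the problem is NP-hard even at rank one, so an algorithm that must respect the target rank has to pay for accuracy. This paper is about how much it has to pay.

Song, Woodruff and Zhong \cite{SWZ19} gave the first $(1+\eps)$-approximation algorithms. Their running time is exponential in $k^2/\eps$ for CP rank $k$, and they ruled out time $2^{o(\eps^{-1/4})}$ under the Exponential Time Hypothesis (ETH). Mahankali, Woodruff and Zhang \cite{MWZ22} gave simpler algorithms for the Tucker and Tensor Train decompositions, again exponential in $1/\eps$. They also proved a matching $2^{\Omega(1/\eps)}$ lower bound, conditional on a conjecture about the $2\to4$ norm.

The exponent $1/\eps$ has a natural source. Sketching reduces each mode to dimension about $k/\eps$, and one then searches the reduced space. We show that most of this search can be avoided.

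Our argument uses little about the particular decomposition. Write $M_j(X)$ for the mode-$j$ matricization of a $q$-mode tensor $X$. The Tensor Train rank of $X$ is the largest rank of a matricization that separates modes $1,\dots,j$ from modes $j+1,\dots,q$.

\begin{definition}[Restrictions and Formats]
A \textbf{restriction} of $X$ is a tensor $(P_1\otimes\cdots\otimes P_q)X$, where the $P_j$ are arbitrary matrices. A \textbf{format} is a nonempty class $\calF$ of $q$-mode tensors that is closed under restrictions and limits. A tensor has \textbf{type $(k,r)$} if every $M_j(X)$ has rank at most $k$ and its Tensor Train rank is at most $r$. A format has type $(k,r)$ if all its members do.
\end{definition}

Tucker rank at most $k$ is a format of type $(k,k^{\lfloor q/2\rfloor})$. Tensor Train rank at most $r$ is a format of type $(r^2,r)$. For CP rank and for networks with cycles a best approximation need not exist, so we take closures. A point of the closure can be replaced by a true decomposition at an arbitrarily small additive error. Then CP rank $k$ has type $(k,k)$. Networks of bond dimension $b$ on a graph of maximum degree $\Delta$ and cutwidth $w$ have type $(b^\Delta,b^w)$, for a suitable order of the modes.

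\begin{problem}[Approximation in a Format]\label{prob:main}
Given $A\in\R^{n\times\cdots\times n}$ and $\eps\in(0,1/2)$, find $X\in\calF$ with $\|A-X\|_F\le(1+\eps)\OPT$, where $\OPT=\min_{X'\in\calF}\|A-X'\|_F$.
\end{problem}

\subsection{Our Contributions}

Throughout, $\widetilde O(f)$ means $O(f\log^{O(1)}(2f))$, and $\nnz(A)$ is the number of nonzero entries of $A$.

\begin{theorem}\label{thm:main}
Let $\calF$ be a format of type $(k,r)$ with $q\ge3$ modes. There is a randomized algorithm that solves Problem \ref{prob:main} with probability at least $2/3$ in time $O(q\cdot\nnz(A))+n\cdot\poly(qk/\eps)+N$, where
\[
N=\exp\Big(q^{O(1)}\,\big(k^2\eps^{-2/3}+kr^2\big)\log^2(kr/\eps)\Big).
\]
In addition it makes at most $N$ calls to a solver for Problem \ref{prob:main}, with accuracy $\Theta(\eps)$, on tensors of size at most $k\times\cdots\times k$. The output is a core in $\calF$ and $q$ factor matrices. For the Tucker and Tensor Train formats no solver is needed.
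\end{theorem}

The size of a solver call does not depend on $n$ or $\eps$. For CP and for networks with cycles, the calls can be passed to a polynomial system solver, as in \cite{SWZ19}. Table \ref{tab:results} compares the theorem with earlier bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Work & Decomposition & Exponent of the running time & Assumption\\ \hline
\cite{SWZ19} & CP & $O(k^2/\eps)$ & \\
\cite{SWZ19} & Tucker & $O(k^2/\eps+k^3)$ & \\
\cite{MWZ22} & Tucker, Tensor Train & $\widetilde O(k^2/\eps)$ & \\
\textbf{This work} & Tucker, CP & $\widetilde O(k^2/\eps^{2/3}+k^3)$ & \\
\textbf{This work} & Tensor Train & $\widetilde O(k^4/\eps^{2/3})$ & \\ \hline
\cite{SWZ19} & rank one & not $o(1/\eps^{1/4})$ & ETH\\
\cite{MWZ22} & rank one & $\Omega(1/\eps)$ & $2\to4$ conjecture (false)\\
\textbf{This work} & all three, any fixed $k$ & not $o(1/\eps^{2/3})$ & Conjecture \ref{conj}\\ \hline
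\end{tabular}
\caption{Bounds for three modes and output rank $k$. Our CP bound excludes the cost of a solver call.}
\label{tab:results}
\end{table}

\subsubsection{Fixed-Parameter Tractable Algorithms}

We outline the proof for fixed $k$ and $q$, with $\OPT=1$. In each mode, call the top $\Theta(L)$ singular directions of $A$ the \emph{head} and the others the \emph{tail}. The heads can be searched in time $2^{\widetilde O(L)}$. An optimal solution has norm $O(L^{-1/2})$ outside the heads, and deleting that part costs $O(1/L)$. This gives the known exponent $L=1/\eps$.

We keep the tails, but we do not try to find them. We look for a Gaussian distribution whose samples interact with $A$ as the true tails do, up to error $O(1/L)$. Multiplied by the norm of the tails, this costs $O(L^{-3/2})$, so $L=\eps^{-2/3}$ is enough.

\paragraph{Techniques.}
The objective is a polynomial in the tail factors. Its quadratic terms see only the first two moments of the Gaussian. If the covariance has operator norm $O(1/L)$, then Wick's formula shows that the terms of higher degree essentially see only the mean. It therefore suffices for the Gaussian to agree with the true tails on a short list of quadratic tests.

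We cannot evaluate these tests, because the true tails are unknown. Instead we guess which test fails and make a matrix multiplicative weights update. A guess takes $O(\log L)$ bits, and $O(L\log L)$ correct guesses lead to a Gaussian that passes every test. It is important that the error allowed in a test scales with the second moment of that test (Lemma \ref{lem:calibration}). This lets us add up the errors over all slices of $A$ with no dependence on their number.

\subsubsection{Additive Approximation of the Spectral Norm}

The spectral norm $\|A\|_\sigma$ is the maximum of $\ip{A,u_1\otimes\cdots\otimes u_q}$ over unit vectors $u_j$.

\begin{theorem}\label{thm:spectral}
For $\delta\in(0,1/2)$, unit vectors with $\ip{A,u_1\otimes\cdots\otimes u_q}\ge\|A\|_\sigma-\delta\|A\|_F$ can be found with probability at least $2/3$ in time $\poly(n^q)+\exp(q^{O(1)}\delta^{-1}\log^2(1/\delta))$.

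Consequently, for positive semidefinite $Q$ on $\mathbb C^n\otimes\mathbb C^n$, the best separable state value $\max_{\|u\|=\|v\|=1}\ip{u\otimes v,Q(u\otimes v)}$ can be estimated to within $\delta\|Q\|_F$ in time $\poly(n)+2^{\widetilde O(1/\delta)}$.
\end{theorem}

\subsubsection{Hardness}

Conjecture 1 of \cite{MWZ22} asserts that approximating $\|B\|_{2\to4}$ to within a constant factor, for $B\in\R^{n\times n}$, takes time $2^{\Omega(n)}$. Theorem \ref{thm:main} contradicts the lower bound derived from it, so the conjecture is false.

\begin{remark}
In fact time $2^{\widetilde O(\sqrt n)}$ suffices. If $B$ has rows $b_i$, then $A=\sum_ie_i\otimes b_i\otimes b_i$ has $\|A\|_\sigma=\|B\|_{2\to4}^2$ and $\|A\|_F\le\sqrt n\|A\|_\sigma$, so Theorem \ref{thm:spectral} applies. This bound can also be obtained by Maurey's sampling method, in the spirit of \cite{BH15}. The harder fact is that the consequence for tensors fails too.
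\end{remark}

We use the following assumption in its place.

\begin{conjecture}\label{conj}
For some constant $\eta>0$, no randomized algorithm estimates the spectral norm of every $m\times m\times m$ tensor to within a factor $1\pm\eta$ in time $2^{o(m)}$.
\end{conjecture}

This worst-case statement follows from the expected hardness of tensor PCA. Let $W$ have independent standard Gaussian entries, so that $\|W\|_\sigma=O(\sqrt m)$ with high probability. Let $v$ be uniform in $\{\pm m^{-1/2}\}^m$. For a large constant $C$, an estimate of the spectral norm distinguishes $W$ from $W+C\sqrt m\,v^{\otimes3}$. For this problem the low-degree likelihood ratio is bounded up to degree $\Omega(m)$ \cite{KWB19}, which is the usual evidence that exponential time is needed.

\begin{theorem}\label{thm:hard}
Fix $k\ge1$ and $q\ge3$, and let $\calF$ be the Tucker, Tensor Train or CP format of rank $k$. Suppose Problem \ref{prob:main} can be solved in time $t(\eps)\poly(n)$. Then the spectral norm of an $m\times m\times m$ tensor can be estimated to within a factor $1\pm\eta$ in time $t(c\eta m^{-3/2})\poly(m/\eta)$, for a constant $c>0$. In particular, Conjecture \ref{conj} rules out $t(\eps)=2^{o(\eps^{-2/3})}$. It also rules out time $2^{o(1/\delta)}\poly(n)$ for the spectral norm in Theorem \ref{thm:spectral}.
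\end{theorem}

We do not know how to derive Conjecture \ref{conj} from ETH. Under ETH alone we obtain a weaker bound, which improves the exponent $1/4$ of \cite{SWZ19} when $q\ge4$.

\begin{theorem}\label{thm:eth}
Assume ETH for randomized algorithms. For fixed $q\ge4$ and $c>0$, rank-one approximation cannot be solved in time $2^{O(\eps^{-1/2+c})}\poly(n)$.
\end{theorem}

\subsection{Comparison to Prior Work}

The closest works are \cite{SWZ19,MWZ22}. To our knowledge, no earlier algorithm for Problem \ref{prob:main} ran in time $2^{o(1/\eps)}\poly(n)$, even for rank one and three modes. Our input sparsity reduction (Lemma \ref{lem:sketch}) is the argument of \cite{SWZ19}. Our last search step (Lemma \ref{lem:subspace}) is a deterministic form of the guessing step in \cite{MWZ22}. The improvement comes from Theorem \ref{thm:replace}, which is applied between these two steps.

Our gain is in the dependence on $\eps$. We have not optimized the polynomial in $q$, and for Tucker decompositions the additive term $kr^2$ is exponential in $q$. The bounds of \cite{MWZ22} can therefore be better when $k$ or $q$ is large compared with $1/\eps$.

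For additive error, \cite{FKKV05} approximate the spectral norm in time $n^{O(1/\delta^2)}$ for fixed $q$. For the best separable state with error $\delta\|Q\|_F$, the running time is $\exp(O(\delta^{-2}\log^2n))$ in \cite{BCY11} and $\poly(n)\exp(O(\delta^{-2}\log(1/\delta)))$ in \cite{SW12}. Theorem \ref{thm:spectral} improves the dependence of these exponents on $\delta$ quadratically. The sources of our other tools are given in Section \ref{sec:related}.

\appendix
\section*{Table of Contents for the Appendices}
\begin{itemize}\setlength\itemsep{0em}
\item Section \ref{sec:prelim} collects notation, the input sparsity reduction and two nets.
\item Section \ref{sec:gauss} proves the Gaussian replacement theorem.
\item Section \ref{sec:fpt} derives Theorems \ref{thm:main} and \ref{thm:spectral}.
\item Section \ref{sec:hard} proves Theorems \ref{thm:hard} and \ref{thm:eth}.
\item Section \ref{sec:related} covers further related work.
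\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The tensor $P\times_jA$ is obtained by applying $P$ to mode $j$ of $A$. Operations on different modes commute, and an operation on one mode does not enlarge the column spaces of the other modes. A \emph{contraction} is a matrix of operator norm at most $1$.

We count real arithmetic operations, and allow singular value decompositions, matrix exponentials and Gaussian samples at polynomial cost.

We often use the following form of the Pythagorean theorem. If $B$ is the orthogonal projection of $A$ onto a subspace, then $\|A-X\|_F^2=\|A-B\|_F^2+\|B-X\|_F^2$ for $X$ in that subspace. Among such $X$, a $(1+\eps)$-approximation for $B$ is therefore one for $A$.

\subsection{Gaussian Tools}

Let $x$ be Gaussian with mean $\mu$ and covariance $\Sigma$. We use three standard facts; see \cite{BLM13} for the first two.
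\begin{itemize}\setlength\itemsep{0em}
\item \emph{Poincar\'e inequality:} $\mathrm{Var}\,f(x)\le\|\Sigma\|\,\E\|\nabla f(x)\|^2$.
\item \emph{Concentration:} if $f$ is $1$-Lipschitz, then $\Pr[f(x)>\E f(x)+t]\le e^{-t^2/(2\|\Sigma\|)}$.
\item \emph{Wick's formula:} the expectation of a product of coordinates of $x-\mu$ is the sum, over perfect matchings of the factors, of the products of the matched covariances.
\end{itemize}

\subsection{Sketching Tools}

Fix a matrix $U$ with $d$ columns and a matrix $B$. A Countsketch $S$ with $O(d^2/(\eta^2p))$ rows is an \emph{affine embedding} with probability $1-p$: for all $Z$, $\|S(UZ-B)\|_F=(1\pm\eta)\|UZ-B\|_F$. This is due to \cite{CW17}; see \cite[Appendix A]{MWZ22} for this form. Applying $S$ takes time linear in the number of nonzero entries.

\begin{lemma}[Input Sparsity Reduction, after \cite{SWZ19}]\label{lem:sketch}
Let $\calF$ have type $(k,r)$. In time $O(q\cdot\nnz(A))+n\cdot\poly(qk/\eps)+(qk/\eps)^{O(q)}$ one can compute a tensor $A'$ with sides $\poly(qk/\eps)$ and matrices $U_1,\dots,U_q$ such that the following holds with probability $0.9$. Whenever $X'\in\calF$ is a $(1+\eps)$-approximation for $A'$, the tensor $(\bigotimes_jU_j)X'$ is a $(1+O(\eps))$-approximation for $A$.
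\end{lemma}
\begin{proof}
All sketches are independent, with $\eta=\eps/q$ and $p=1/(20q)$. Let $V_j=\col(M_j(A)S_j^T)$, where $S_j$ is a Countsketch for $d=k$. Start from an optimal $X$. For $j=1,\dots,q$, let the columns of $Z$ be a basis of the row space of the current $M_j(X)$, and replace $M_j(X)$ by $M_j(A)S_j^T(Z^TS_j^T)^\dagger Z^T$. This is a restriction in mode $j$ with range in $V_j$. It solves a sketched regression problem, and $Z$ is independent of $S_j$, so the error grows by a factor $1+O(\eta)$. Hence $\bigotimes_jV_j$ contains a $(1+O(\eps))$-approximation in $\calF$.

Next let $R_j$ be an affine embedding for a basis of $V_j$ and the mode-$j$ matricization of the tensor obtained by applying $R_1,\dots,R_{j-1}$ to $A$. With $R=\bigotimes_jR_j$, every $X\in\bigotimes_jV_j$ satisfies $\|R(A-X)\|_F=(1\pm O(\eps))\|A-X\|_F$. Also, $R_j$ is injective on $V_j$. Choose a basis $U_j$ of $V_j$ such that $Q_j=R_jU_j$ has orthonormal columns, and set $A'=(\bigotimes_jQ_j^T)RA$. The Pythagorean theorem finishes the proof.
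\end{proof}

\subsection{Nets}

\begin{lemma}[Net for Tensors of Bounded Type]\label{lem:net}
Fix side lengths at most $h$ and $\delta\in(0,1/2)$. In time $(qhkr/\delta)^{O(q(hk+kr^2))}$ one can list tensors so that every unit-norm tensor of type $(k,r)$ is within $\delta$ of a listed one.
\end{lemma}
\begin{proof}
Write the tensor as $(\bigotimes_jU_j)C$, where the $U_j$ are contractions with $k$ columns and $\|C\|_F=1$. Write $C$ as a Tensor Train with left-orthogonal cores. After padding with zeros, each core is a contraction of size at most $rk\times r$. The tensor is thus a composition of $2q$ contractions with $O(q(hk+kr^2))$ entries in total. Round the entries to a grid so that each contraction moves by at most $\delta/(4q)$. The tensor moves by at most $(1+\delta/(4q))^{2q}-1\le\delta$.
\end{proof}

\begin{lemma}[Net for One Factor]\label{lem:subspace}
Let $B$ have side at most $s$ in mode $j$, and let $\delta\in(0,1/2)$. One can list $(sk/\delta)^{O(sk)}$ subspaces of dimension at most $k$, each in polynomial time, with the following property. For every $X$ with $\operatorname{rank}M_j(X)\le k$, some matrix $P$ with range in a listed subspace satisfies $\|B-P\times_jX\|_F\le(1+O(\delta))\|B-X\|_F$.
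\end{lemma}
\begin{proof}
Let the columns of $Q$ be an orthonormal basis of the row space of $M_j(B)$. There are at most $s$ of them. List $\col(M_j(B)QD)$ for all $D$ with at most $k$ columns and entries in a grid of $[-1,1]$ with spacing $\delta/\sqrt{sk}$.

Let the columns of $Z$ be an orthonormal basis of the row space of $M_j(X)$, and choose $D$ with $\|D-Q^TZ\|\le\delta$. Put
\[
\widetilde Z=Z+Q(D-Q^TZ),\qquad\Pi=\widetilde Z(Z^T\widetilde Z)^{-1}Z^T.
\]
Then $\|\Pi-ZZ^T\|=O(\delta)$ and $M_j(X)\Pi=M_j(X)$. The rows of $M_j(B)\Pi$ lie in the row space of $M_j(X)$. Its columns lie in $\col(M_j(B)\widetilde Z)=\col(M_j(B)QD)$. So $M_j(B)\Pi=PM_j(X)$ for a matrix $P$ of the required kind. Finally, $M_j(B)(I-\Pi)=M_j(B-X)(I-\Pi)$ and $\|I-\Pi\|\le1+O(\delta)$.
\end{proof}

\section{Replacing the Tails by a Gaussian}\label{sec:gauss}

In this section $a\lesssim b$ means $a\le q^{O(1)}b$, while $O(\cdot)$ hides only absolute constants. Let $L\ge C_0q^5$ be an integer, where $C_0$ is a large constant, and put
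\[
h=k+kL,\qquad\lambda=\frac1{kL},\qquad\beta=\max_j\Big(\sum_{i>k}\sigma_i(M_j(A))^2\Big)^{1/2}.
\]
Let $H_j$ be the projection onto the top $h$ left singular vectors of $M_j(A)$, or the identity if $n\le h$.

\begin{theorem}[Gaussian Replacement]\label{thm:replace}
In time $\exp(q^{O(1)}(k^2L+kr^2)\log^2(nkrL))$, Algorithm \ref{alg:list} lists tuples $(S_1,\dots,S_q)$ of subspaces of dimension at most $h+k$. For every fixed $X$ of type $(k,r)$, with probability $0.99$ there are a listed tuple and a restriction $X'\in\bigotimes_jS_j$ of $X$ such that
\[
\|X'\|_F\le\|X\|_F,\qquad\ip{A,X}-\ip{A,X'}\lesssim\frac{\beta\rho}{L},\qquad\text{where }\rho=\Big\|X-\Big(\bigotimes_jH_j\Big)X\Big\|_F.
\]
\end{theorem}

\subsection{Calibrated Density Matrices}

A \emph{density matrix} here is a positive definite $d\times d$ matrix of trace $1$. Suppose a rule assigns to each density matrix $\Omega$ a list $\calG(\Omega)$ of at most $K$ symmetric matrices, called \emph{tests}. We say that $\Omega$ is \emph{$\gamma$-calibrated} for a unit vector $\xi$ if
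\[
|\ip{G,\xi\xi^T-\Omega}|\le2\gamma\sqrt{\ip{G^2,\Omega}}+2\gamma^2\|G\|\qquad\text{for all }G\in\calG(\Omega).
\]

\begin{lemma}\label{lem:calibration}
From the rule alone, one can build a tree of density matrices with branching at most $2K$ and depth $\lceil\gamma^{-2}\ln d\rceil$ that contains a $\gamma$-calibrated matrix for every unit vector $\xi$.
\end{lemma}
\begin{proof}
A node stores a symmetric matrix $S$ and represents $\Omega=e^S/\Tr e^S$. The root is $S=0$. For each nonzero $G\in\calG(\Omega)$, put $v=\ip{G^2,\Omega}$ and create the two children $S+\eta G$ with $\eta=\pm\min\{\gamma/\sqrt v,1/\|G\|\}$.

The potential $\Psi(S)=\ln\Tr e^S-\xi^TS\xi$ is nonnegative and equals $\ln d$ at the root. The Golden--Thompson inequality gives $\Tr e^{S+\eta G}\le\Tr(e^Se^{\eta G})$, and $e^t\le1+t+t^2$ for $|t|\le1$. Therefore
\[
\Psi(S+\eta G)-\Psi(S)\le-\eta\ip{G,\xi\xi^T-\Omega}+\eta^2v.
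\]
Here $\eta^2v\le\gamma^2$. If $G$ violates calibration, then one of the two signs gives $\eta\ip{G,\xi\xi^T-\Omega}>2\gamma^2$. So every uncalibrated node has a child whose potential is smaller by more than $\gamma^2$. Following such children reaches a calibrated node within the stated depth.
\end{proof}

\subsection{The Objective as a Function of the Tails}

If $n\le h+k$, we list the whole spaces and are done. Otherwise, rotate each mode so that $\R^n=\R^h\oplus\R^m$, with $\R^h$ the range of $H_j$. These summands are the head and the tail. The $m$ tail rows of $M_j(A)$ have Frobenius norm at most $\beta$. Their operator norm is $\sigma_{h+1}(M_j(A))\le\beta/\sqrt{kL}=\beta\sqrt\lambda$.

We identify $u\in\R^{m\times k}$ with the $n\times(h+k)$ block matrix $0\oplus u$, and we write $H=I_h\oplus0$ for the head block of the same size. Then
\begin{equation}\label{eq:flat}
\|u^T\times_jA\|_F\le\beta\sqrt\lambda\,\|u\|_F .
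\end{equation}
For $x=(x_1,\dots,x_q)$ with $x_j\in\R^{m\times k}$, let $W(x)=\bigotimes_j(H+x_j)$. Note that $\|H+x_j\|=\max\{1,\|x_j\|\}$.

Fix $X$. Choose $x_j^*\in\R^{m\times k}$ with orthonormal columns whose span contains the tail parts of the columns of $M_j(X)$. Put $Y=W(x^*)^TX$. Then $X=W(x^*)Y$ and $\|Y\|_F=\|X\|_F$. Let $Y^\circ$ be $Y$ with its all-head block set to zero, so that $\|Y^\circ\|_F=\rho$. Define
\[
F(x)=\ip{A,W(x)Y^\circ}.
\]
If every $x_j$ is a contraction, then $X'=W(x)Y$ is a restriction of $X$ with
\begin{equation}\label{eq:goal}
\|X'\|_F\le\|X\|_F,\qquad\ip{A,X}-\ip{A,X'}=F(x^*)-F(x).
\end{equation}
For such $x$, group the terms of $W(x)$ by the first mode $j$ that carries $x_j$. The remaining term $H^{\otimes q}$ annihilates $Y^\circ$. So \eqref{eq:flat} gives
\begin{equation}\label{eq:range}
|F(x)|\le q\beta\rho/\sqrt L\qquad\text{when every $x_j$ is a contraction.}
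\end{equation}

For arbitrary $x$, grouping by the first two such modes gives
\begin{equation}\label{eq:expand}
F(x)=\sum_a\ip{B_aY_a^T,x_a}+\sum_{a<b}\ip{R_{ab}(x)^T\Phi_{ab}(x),Y^\circ}.
\end{equation}
The notation is as follows.
\begin{itemize}\setlength\itemsep{0em}
\item $B_a$ and $Y_a$ are the mode-$a$ matricizations of the blocks of $A$ and $Y$ that lie outside the head in mode $a$ and in the head in every other mode. Thus $\|B_a\|\le\beta\sqrt\lambda$ and $\|Y_a\|_F\le\rho$.
\item $\Phi_{ab}(x)=x_a^T\times_a(x_b^T\times_bA)$.
\item $R_{ab}(x)$ acts as the identity on modes $a$ and $b$, as $H$ on the other modes $j<b$, and as $H+x_j$ on the modes $j>b$.
\end{itemize}
The block that defines $Y_a$ is a restriction of $X$, so it has type $(k,r)$. The net of Lemma \ref{lem:net} with $\delta=L^{-1/2}$ therefore contains a tensor whose matricization $\widehat Y_a$ satisfies
\begin{equation}\label{eq:guess}
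\big\|Y_a-\|Y_a\|_F\widehat Y_a\big\|_F\le\rho/\sqrt L,\qquad\|\widehat Y_a\|_F\le2.
\end{equation}
The algorithm tries all choices of $\widehat Y_1,\dots,\widehat Y_q$. In the analysis we fix one that satisfies \eqref{eq:guess}.

\subsection{The Tests and the Algorithm}

Regard $x$ as a vector in $\R^{qmk}$, and put $y(x)=(\sqrt{qk},x)$, with the new coordinate indexed by $0$. Then $\xi=y(x^*)/\sqrt{2qk}$ is a unit vector in dimension $d=1+qmk$. A density matrix $\Omega$ determines a Gaussian vector $x$ by
\[
\E\,y(x)y(x)^T=qk\,\Omega/\Omega_{00}.
\]
This is well defined, since the required covariance is a positive multiple of a Schur complement of $\Omega$. Let $\mu=(\mu_1,\dots,\mu_q)$ be the mean and $\Sigma$ the covariance. Put $\Gamma_j=\E\,x_j^Tx_j$ and $\bar\Phi_{ab}=\E\,\Phi_{ab}(x)$. All of these can be computed from $\Omega$ and $A$.

A polynomial $g$ of degree at most two equals $y(x)^TGy(x)$ for a unique symmetric $G$. Let $\calG(\Omega)$ consist of $e_0e_0^T$ and the matrices of the following polynomials.
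\begin{enumerate}\setlength\itemsep{0em}
\item[(T1)] $(\ip{v,x}-t)^2$, where $v$ is a top unit eigenvector of $\Sigma$, for all $t\in\sqrt\lambda\,\mathbb Z$ with $|t|\le\sqrt{qk}$.
\item[(T2)] $\|x_jw\|^2$, where $w$ is a top unit eigenvector of $\Gamma_j$, for each $j$.
\item[(T3)] Every entry of $\Phi_{ab}(x)$, for each $a<b$.
\item[(T4)] $\ip{B_a\widehat Y_a^T,x_a}$, for each $a$.
\item[(T5)] Every entry of $x_j^Tu_i$, for each $a<b<j$, where the $u_i\in\R^m$ are the left singular vectors of the tail rows of $M_j(\bar\Phi_{ab})$.
\end{enumerate}
There are $K\le\poly(qkL)\,n^q$ tests, and none refers to $x^*$.

\begin{algorithm}[h]
\caption{Listing subspaces of dimension at most $h+k$.}\label{alg:list}
\begin{algorithmic}
\Require A tensor $A$ and parameters $k,r,L$.
\State If $n\le h+k$, list $(\R^n,\dots,\R^n)$ and stop. Otherwise compute the heads.
\For{each choice of $\widehat Y_1,\dots,\widehat Y_q$ from the nets of Lemma \ref{lem:net}, with $\delta=L^{-1/2}$}
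\State Build the tree of Lemma \ref{lem:calibration} for the rule $\calG$, with $\gamma^2=\lambda/(qk)$.
\For{each $\Omega$ in the tree}
\State Draw $O(q\sqrt L)$ independent samples $x$ from the Gaussian of $\Omega$.
\State For each sample, list the tuple of subspaces $S_j=\R^h\oplus\col(x_j)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Fix a node $\Omega$ that is $\gamma$-calibrated for $\xi$. Expectations refer to its Gaussian.

\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] $\|\Sigma\|=O(\lambda)$.
\item[(b)] $\|\Gamma_j\|\le1+O(\sqrt\lambda)$. Hence $\|\mu_j\|\le1+1/q$ and $\Tr\Sigma\le2qk$.
\item[(c)] $\|\bar\Phi_{ab}-\Phi_{ab}(x^*)\|_F=O(\beta/L)$.
\item[(d)] $|\ip{B_aY_a^T,\mu_a-x_a^*}|=O(\beta\rho/L)$.
\item[(e)] $\|(\mu_j-x_j^*)^T\times_j\bar\Phi_{ab}\|_F=O(\beta/L)$ for $a<b<j$.
\end{enumerate}
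\end{lemma}
\begin{proof}
Write $y=y(x)$. The test $e_0e_0^T$ gives $|\Omega_{00}-1/2|\le4\gamma$. So $\E\,yy^T=2qk\theta\,\Omega$ with $\theta=1\pm O(\gamma)$, and $\E\|y\|^2=O(qk)$. For a tested polynomial $g$ with matrix $G$,
\[
g(x^*)-\E g(x)=2qk\big(\ip{G,\xi\xi^T-\Omega}+(1-\theta)\ip{G,\Omega}\big).
\]
Since $|\ip{G,\Omega}|\le\ip{G^2,\Omega}^{1/2}$ and $qk\gamma^2=\lambda$, calibration yields
\begin{equation}\label{eq:cal}
|g(x^*)-\E g(x)|=O\Big(\sqrt{\lambda\,\E\|Gy\|^2}+\lambda\|G\|\Big).
\end{equation}
A linear polynomial $g(x)=\ip{u,x}$ has $\|G\|=\|u\|/(2\sqrt{qk})$. If it is tested, then \eqref{eq:cal} gives
\begin{equation}\label{eq:lin}
|\ip{u,\mu-x^*}|=O(\sqrt\lambda\,\|u\|).
\end{equation}

(a) Some test in (T1) has $g(x^*)\le\lambda$. Its matrix is $G=ww^T$ with $w=(-t/\sqrt{qk},v)$, so $\|G\|\le2$ and $\|Gy\|^2\le2g(x)$. By \eqref{eq:cal}, $\E g=O(\lambda+\sqrt{\lambda\E g})$, which forces $\E g=O(\lambda)$. Finally, $\|\Sigma\|=\mathrm{Var}\ip{v,x}\le\E g$.

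(b) In (T2) we have $g(x^*)=1$, and $G$ is an orthogonal projection, so $\|Gy\|^2=g(x)$. Thus $\E g\le1+O(\sqrt{\lambda\E g}+\lambda)$, and $\|\Gamma_j\|=\E g\le1+O(\sqrt\lambda)$. The other claims follow from $\mu_j^T\mu_j\preceq\Gamma_j$ and $\Tr\Sigma\le\sum_j\Tr\Gamma_j$.

(c) For an index $\iota$ of the modes other than $a$ and $b$, let $A_\iota\in\R^{m\times m}$ be the tail-by-tail part of that slice of $A$. The nonzero tests in (T3) are $(x_ae_s)^TA_\iota(x_be_t)$ for $s,t\in[k]$. Their matrices satisfy
\[
\|G\|\le\|A_\iota\|_F,\qquad\|Gy\|^2\le\|A_\iota^Tx_ae_s\|^2+\|A_\iota x_be_t\|^2.
\]
We have $\sum_\iota\|A_\iota\|_F^2\le\beta^2$. By \eqref{eq:flat}, $\sum_\iota\|A_\iota u\|^2\le\beta^2\lambda\|u\|^2$ for $u\in\R^m$, and likewise for $A_\iota^T$. Sum over $\iota,s,t$ and use (b). This gives $\sum\|G\|^2\le k^2\beta^2$ and $\sum\E\|Gy\|^2=O(k^2\beta^2\lambda)$. Squaring \eqref{eq:cal} and summing,
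\[
\|\bar\Phi_{ab}-\Phi_{ab}(x^*)\|_F^2=O(k^2\lambda^2\beta^2)=O(\beta^2/L^2).
\]

(d) By (T4) and \eqref{eq:lin}, $|\ip{B_a\widehat Y_a^T,\mu_a-x_a^*}|=O(\beta\lambda)$. Also $\|\mu_a-x_a^*\|_F=O(\sqrt k)$ by (b). So by \eqref{eq:guess}, the quantity in (d) is at most $O(\beta\lambda\rho)+\beta\sqrt\lambda\cdot\rho L^{-1/2}\cdot O(\sqrt k)=O(\beta\rho/L)$.

(e) By \eqref{eq:flat}, $\|\Phi_{ab}(x^*)\|_F\le\beta/\sqrt L$. Then (c) gives $\|\bar\Phi_{ab}\|_F=O(\beta/\sqrt L)$. Let $\sigma_i$ be the singular value belonging to $u_i$ in (T5). By \eqref{eq:lin}, the square of the quantity in (e) is
\[
\sum_i\sigma_i^2\|(\mu_j-x_j^*)^Tu_i\|^2\le O(k\lambda)\,\|\bar\Phi_{ab}\|_F^2=O(\beta^2/L^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:wick}
$|\E F(x)-F(x^*)|\lesssim\beta\rho/L$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:moments}(d) handles the linear terms of \eqref{eq:expand}. Since $\|Y^\circ\|_F=\rho$, it suffices to show for each $a<b$ that consecutive tensors in the list
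\[
R_{ab}(x^*)^T\Phi_{ab}(x^*),\qquad R_{ab}(x^*)^T\bar\Phi_{ab},\qquad R_{ab}(\mu)^T\bar\Phi_{ab},\qquad\E\big[R_{ab}(x)^T\Phi_{ab}(x)\big]
\]
are at distance $\lesssim\beta/L$.

The first step is Lemma \ref{lem:moments}(c), because $R_{ab}(x^*)$ is a contraction. For the second, replace $x_j^*$ by $\mu_j$ one mode at a time. In each difference, apply $(\mu_j-x_j^*)^T$ to $\bar\Phi_{ab}$ first and use Lemma \ref{lem:moments}(e). The norms of the other factors have product at most $(1+1/q)^q\le e$.

For the third step, put $z=x-\mu$ and $J=\{a\}\cup\{b,\dots,q\}$. Let $P_j=\mu_j$ for $j\in\{a,b\}$, let $P_j=H+\mu_j$ for $j>b$, and let $P_j=H$ for $j\notin J$. Wick's formula gives
\[
\E\big[R_{ab}(x)^T\Phi_{ab}(x)\big]=\sum_\pi\Big(\bigotimes_{\{i,j\}\in\pi}\E[z_i\otimes z_j]\ \otimes\bigotimes_{j\in[q]\text{ unmatched}}P_j\Big)^TA,
\]
where $\pi$ ranges over the partial matchings of $J$ and each factor acts on its own modes. The empty matching and the matching $\{\{a,b\}\}$ together contribute exactly $R_{ab}(\mu)^T\bar\Phi_{ab}$. We bound the other terms.

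The entries of $\E[z_i\otimes z_j]$ are those of a block of $\Sigma$. So its operator norm is at most
\[
s:=\|\Sigma\|_F\le\sqrt{\|\Sigma\|\Tr\Sigma}=O(\sqrt{q/L}).
\]
A matching with a single edge other than $\{a,b\}$ leaves some $c\in\{a,b\}$ unmatched. By \eqref{eq:flat}, $\|\mu_c^T\times_cA\|_F=O(\beta/\sqrt L)$. Such a term therefore has norm $O(s\beta/\sqrt L)\lesssim\beta/L$, and there are at most $q^2$ of them.

Every term depends only on the part of $A$ that lies in the tail of mode $a$. So a matching with $p\ge2$ edges contributes at most $es^p\beta$. There are at most $q^{2p}$ such matchings, and $q^2s\le1/2$ because $L\ge C_0q^5$. Their total is $O(q^4s^2\beta)\lesssim\beta/L$.
\end{proof}

A sample need not consist of contractions. Let $\hat x_j$ be $x_j$ with every singular value above $1$ lowered to $1$. This does not change its column space.

\begin{lemma}\label{lem:clip}
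$\E|F(x)-F(\hat x)|\lesssim\beta\rho/L$.
\end{lemma}
\begin{proof}
Put $Z=\prod_j\max\{1,\|x_j\|\}$. Changing one mode at a time and using \eqref{eq:flat},
\[
|F(x)-F(\hat x)|\le\beta\rho\sqrt\lambda\;Z\sum_j\|x_j-\hat x_j\|_F.
\]
We show that $\E\|x_j-\hat x_j\|_F^2=O(k^2\lambda)$ and $\E Z^2=O(1)$. The lemma then follows from the Cauchy--Schwarz inequality and $k\lambda=1/L$.

For $\sigma\ge1$ we have $\sigma-1\le\sigma^2-1$. So $\|x_j-\hat x_j\|_F$ is at most the Frobenius distance from $x_j^Tx_j$ to the set $\{S:S\preceq I\}$. By Lemma \ref{lem:moments}(b), this distance is at most $\|x_j^Tx_j-\Gamma_j\|_F+O(\sqrt{k\lambda})$. Each of the $k^2$ entries of $x_j^Tx_j$ has variance $O(\lambda)$, by the Poincar\'e inequality and Lemma \ref{lem:moments}(a,b). This proves the first bound.

For the second, take a $(1/q)$-net $\mathcal N$ of the unit sphere of $\R^k$ of size at most $(3q)^k$. Let $\tau_j$ be the positive part of $\max_{w\in\mathcal N}\|x_jw\|-1-1/q$. For each unit $w$, $\E\|x_jw\|\le\|\Gamma_j\|^{1/2}\le1+1/q$. Concentration and $L\ge C_0q^5$ give
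\[
\Pr[\tau_j>t]\le(3q)^ke^{-\Omega(kLt^2)}\le e^{-q^2t^2}\qquad\text{for }t\ge1/q.
\]
Hence $\E e^{2q\tau_j}=O(1)$. Since $\|x_j\|\le(1+1/q+\tau_j)/(1-1/q)$, it follows that $\E\max\{1,\|x_j\|\}^{2q}=O(1)$. H\"older's inequality now gives $\E Z^2=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:replace}]
If $\beta\rho=0$, every sample works, by \eqref{eq:goal} and \eqref{eq:range}. Otherwise, Lemmas \ref{lem:wick} and \ref{lem:clip} give $F(x^*)-\E F(\hat x)\lesssim\beta\rho/L$. By \eqref{eq:range}, Markov's inequality applies to $q\beta\rho/\sqrt L-F(\hat x)$ and shows that
\[
\Pr\big[F(\hat x)\ge\E F(\hat x)-\beta\rho/L\big]\ge\frac1{2q\sqrt L+1}.
\]
So with probability $0.99$, one of the samples at the calibrated node has this property. For that sample, $X'=W(\hat x)Y$ lies in $\bigotimes_jS_j$, and \eqref{eq:goal} gives both required inequalities.

There are $(qhkrL)^{O(q^2(hk+kr^2))}$ choices of the $\widehat Y_a$. Each tree has depth $O(qk^2L\log(qnk))$ and branching $\poly(qkL)\,n^q$. Each node takes time $\poly(qkL\,n^q)$. Multiplying these gives the stated running time.
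\end{proof}

\section{Fixed-Parameter Tractable Algorithms}\label{sec:fpt}

\subsection{Relative Error in an Arbitrary Format}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to achieve the factor $1+O(\eps)$. By Lemma \ref{lem:sketch}, and after padding with zeros, we may assume that all sides equal $n=\poly(qk/\eps)$. Let $X\in\calF$ be optimal for this tensor $A$. Then $\beta\le\OPT$, since each $M_j(X)$ has rank at most $k$.

\paragraph{Part 1: The Optimum Has Small Tails.}
Let $\Pi_j$ be the orthogonal projection onto the row space of $M_j(X)$. Every matrix with rows in that space is the matricization of a restriction of $X$. So optimality forces $M_j(X)=M_j(A)\Pi_j$, and
\[
\|(I-H_j)M_j(X)\|_F\le\|(I-H_j)M_j(A)\|\,\|\Pi_j\|_F\le\beta\sqrt{\lambda k}=\beta/\sqrt L.
\]
Summing the squares over the modes gives $\rho\le\beta\sqrt{q/L}$.

\paragraph{Part 2: Subspaces of Dimension $O(kL)$.}
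With probability $0.99$, Theorem \ref{thm:replace} lists a tuple whose tensor product contains some $X'\in\calF$ with
\[
\|A-X'\|_F^2\le\|A-X\|_F^2+2\ip{A,X-X'}\le\big(1+q^{O(1)}L^{-3/2}\big)\OPT^2.
\]
A choice of $L=q^{O(1)}\eps^{-2/3}$ makes the factor at most $1+\eps$.

\paragraph{Part 3: Subspaces of Dimension $k$.}
For each listed tuple, let $B$ be the projection of $A$ onto $\bigotimes_jS_j$, written in orthonormal bases. Apply Lemma \ref{lem:subspace} to each mode of $B$, with $s=h+k$ and $\delta=\eps/q$. Form all tuples $(V_1,\dots,V_q)$ of the resulting subspaces. Replacing $X'$ one mode at a time shows that some $\bigotimes_jV_j$ contains a $(1+O(\eps))$-approximation for $A$ in $\calF$.

For every such tuple, project $A$ onto $\bigotimes_jV_j$ and call the solver. Return the candidate closest to $A$. By the Pythagorean theorem it is a $(1+O(\eps))$-approximation. This part multiplies the list size by $(qkL/\eps)^{O(qk^2L)}$, so the total cost is at most $N$. The success probability is at least $0.89$.

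\paragraph{Part 4: Tucker and Tensor Train Without a Solver.}
In the Tucker format, every $k\times\cdots\times k$ tensor is its own best approximation.

For Tensor Train rank $r$ we have $k=r^2$. Apply Lemma \ref{lem:subspace} to the first mode, with rank $r$ and $\delta=\Theta(\eps/q)$. For each listed subspace, project the first mode onto it and merge that mode with the second. This leaves a Tensor Train instance with one mode fewer, whose first side is at most $rk$. Recurse until one mode remains, where the tensor is its own approximation. Every branch yields a Tensor Train of rank at most $r$. By Lemma \ref{lem:subspace} and the Pythagorean theorem, some branch loses only a factor $1+O(\delta)$ at each level. There are $(qr/\eps)^{O(qr^4)}$ branches, so the cost is absorbed in $N$.
\end{proof}

\subsection{Additive Error}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Scale so that $\|A\|_F=1$. Project each mode $j$ onto the top $\lceil q^2/\delta^2\rceil$ left singular vectors of $M_j(A)$. The discarded singular values are at most $\delta/q$. So every value $\ip{A,u_1\otimes\cdots\otimes u_q}$ changes by at most $\delta$, and we may assume $n=O(q^2/\delta^2)$.

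Apply Theorem \ref{thm:replace} with $k=r=1$ and $L=q^{O(1)}/\delta$, where $X$ is a unit rank-one tensor attaining $\|A\|_\sigma$. Here $\beta,\rho\le1$. Some listed tuple therefore contains a tensor $X'$ of rank and norm at most $1$ with $\ip{A,X'}\ge\|A\|_\sigma-\delta$. The $S_j$ have dimension at most $L+2$. Searching $(\delta/q)$-nets of their unit spheres takes time $(q/\delta)^{O(qL)}$ per tuple and loses at most another $\delta$. Rescaling $\delta$ proves the first claim.

For positive semidefinite $Q$, the Cauchy--Schwarz inequality shows that the best separable state value equals the maximum of $\mathrm{Re}\ip{u\otimes v,Q(u'\otimes v')}$ over four unit vectors. In real coordinates, this is the spectral norm of a $4$-mode tensor with side $2n$ and Frobenius norm $\sqrt8\,\|Q\|_F$.
\end{proof}

\section{Hardness of Tensor Decomposition}\label{sec:hard}

We use Banach's theorem \cite{Ban38}: if $B$ is the symmetric tensor of a homogeneous polynomial $f$, then $\|B\|_\sigma=\max_{\|w\|=1}|f(w)|$.

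For rank one, $\OPT^2=\|B\|_F^2-\|B\|_\sigma^2$. A $(1+\eps)$-approximation therefore determines $\|B\|_\sigma^2$ to within $3\eps\|B\|_F^2$. We first extend this to higher rank.

\begin{lemma}\label{lem:pad}
Let $\calF$ be as in Theorem \ref{thm:hard}, and let $B$ be a $3$-mode tensor with side $n$. A solution to one instance of Problem \ref{prob:main}, with side $n+k-1$, determines $\|B\|_\sigma^2$ to within $3\eps\|B\|_F^2$.
\end{lemma}
\begin{proof}
Assume $\|B\|_F=1$, and write $\sigma=\|B\|_\sigma$. Let $B'=B\oplus\eps^{-1/2}\sum_{i=1}^{k-1}e_i^{\otimes3}$, where the sum uses $k-1$ new coordinates. The instance is $B'\otimes e_1^{\otimes(q-3)}$. A sum of $k$ rank-one tensors lies in $\calF$, so $\OPT^2\le1-\sigma^2$. The squared error $D$ of a solution thus satisfies $D\le1-\sigma^2+3\eps$.

For the lower bound we may assume $D\le1$. Take the slice of the solution with index $1$ in modes $4,\dots,q$. In all three formats, it has rank at most $k$ in modes $1$ and $3$. Let $P$ and $Q$ be the orthogonal projections onto these two column spaces. The summands of $B'$ occupy disjoint coordinates of mode $2$, so
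\[
D\ge\|B'-(P\otimes I\otimes Q)B'\|_F^2=1-\|(P\otimes I\otimes Q)B\|_F^2+\eps^{-1}\sum_{i=1}^{k-1}(1-P_{ii}Q_{ii}).
\]
It follows that $\sum_{i<k}(1-P_{ii})\le\eps$. Hence the principal block $P_B$ of $P$ on the coordinates of $B$ has trace at most $1+\eps$, and the same holds for $Q_B$. Expanding these blocks in eigenvectors gives
\[
\|(P\otimes I\otimes Q)B\|_F^2=\ip{B,(P_B\otimes I\otimes Q_B)B}\le(1+\eps)^2\sigma^2.
\]
So $D\ge1-\sigma^2-3\eps$, and $1-D$ is the required estimate.
\end{proof}

The spectral norm of a unit $m\times m\times m$ tensor can be of order $1/m$. Applying the lemma directly would then require $\eps\approx m^{-2}$. We do better by adding a term that is constant on spheres in the original variables. Its Frobenius norm is $1$, but it raises the spectral norm to $\Omega(m^{-1/2})$.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $A\in\R^{m\times m\times m}$ have $\|A\|_F=1$, and put $\sigma=\|A\|_\sigma$. One of the $m^2$ fibers of $A$ has norm at least $1/m$, so $\sigma\ge1/m$. Taking $\delta=\eta/m$ proves the claim about additive error.

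For $t\in\R$ and $w=(w_1,w_2,w_3)\in\R^{3m}$, define the cubic form
\[
f(t,w)=m^{-1/2}\,t\,\|w\|^2+3\sqrt3\,\ip{A,w_1\otimes w_2\otimes w_3}.
\]
Its symmetric tensor $B$ has $\|B\|_F^2=3m\cdot\frac1{3m}+\frac{27}6=\frac{11}2$. On the sphere $\|w\|=s$, the second term has maximum $\sigma s^3$. Since $f$ is odd, Banach's theorem gives
\[
\|B\|_\sigma=\psi(\sigma):=\max_{0\le s\le1}\Big(m^{-1/2}s^2\sqrt{1-s^2}+\sigma s^3\Big).
\]
The function $\psi$ is convex. At $\sigma=0$ the maximum is attained at $s^2=2/3$. So $\psi(0)>1/(3\sqrt m)$, and $\psi$ has slope at least $(2/3)^{3/2}>1/2$ on $[0,\infty)$. Hence $\psi^2$ has slope at least $1/(3\sqrt m)$ there.

Lemma \ref{lem:pad} gives $\psi(\sigma)^2$ to within $O(\eps)$. Inverting the known function $\psi^2$ by binary search gives $\sigma$ to within $O(\eps\sqrt m)$. For $\eps=c\eta m^{-3/2}$ with $c$ small, this error is at most $\eta/m\le\eta\sigma$.
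\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eth}]
We use a standard consequence of ETH, obtained from sparsification \cite{IPZ01}, the quasilinear PCP theorem \cite{Din07} and the reductions of \cite{PY91}. There is a constant $\kappa>0$ such that, for every $c'>0$, time $2^{O(m^{1-c'})}$ does not suffice to distinguish $m$-vertex graphs of bounded degree with independence number $\alpha\ge m/3$ from those with $\alpha\le(1-\kappa)m/3$.

Let $G$ be the adjacency matrix of such a graph. For $w\in\R^m$, put $p_i=w_i^2$, and define the quartic form
\[
f(t,w)=t^2\|w\|^2-\tfrac18\,p^T(I+G)p.
\]
Its symmetric tensor $B$ has $\|B\|_F^2=O(m)$. On the unit sphere, $f\ge-1/8$. The Motzkin--Straus theorem \cite{MS65} states that the minimum of $p^T(I+G)p$ over probability vectors is $1/\alpha$. Therefore
\[
\max f=\max_{0\le s\le1}\Big(s(1-s)-\frac{s^2}{8\alpha}\Big)=\frac1{4+1/(2\alpha)}>\frac18,
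\]
and this value is $\|B\|_\sigma$. Its square differs by $\Omega(1/m)$ between the two cases. So a rank-one approximation of $B\otimes e_1^{\otimes(q-4)}$, with $\eps$ a small multiple of $m^{-2}$, distinguishes them. An algorithm as in the theorem would do this in time $2^{O(m^{1-2c})}\poly(m)$.
\end{proof}

\section{Additional Related Work}\label{sec:related}

The potential argument in Lemma \ref{lem:calibration} is the standard analysis of matrix multiplicative weights \cite{AK07}. The idea of describing an unknown quantum state by the few tests on which a learner errs is due to Aaronson \cite{Aar05}; see also \cite{ACHKN18}.

Making a covariance small at a small cost in entropy underlies global correlation rounding \cite{BRS11} and Eldan's measure decompositions \cite{Eld20}. It also underlies the best separable state algorithm of \cite{BKS17}; see \cite{AHR26} for a recent algorithm for that problem. Those two algorithms measure error against the operator norm, and their exponents grow with the dimension. Test (T1) plays the role of conditioning in our proof. Our additional step is to keep the remaining covariance and round with it, which lowers the error in Lemma \ref{lem:wick} from order $L^{-1/2}$ to order $L^{-1}$.

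Nets for operator norms and separable states are studied in \cite{SW12,BH15}. Recent work gives polynomial-time additive approximations for multipartite separability \cite{BM26} and for matrix product states of fixed bond dimension \cite{CC26}. Those results concern the dependence on the dimension or the number of modes, whereas ours concern the dependence on the accuracy.

\end{document}
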